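# A PYTHAGOREAN PROOF OF THE LI–HWANG THEOREM ON STEIN SMOOTHERS

Claude

*Autonomous unpublished manuscript*

### Abstract

Li and Hwang studied the Stein estimate that shrinks regression data toward a symmetric linear smoother which is consistent in mean square, the errors being i.i.d. with mean 0 and variance 1. We give a short, self-contained proof of their theorem. Its three asymptotic parts are read off from one identity, which says that the errors of the two estimates differ in only one direction. The part on convergence rates is false as worded in their technical report. We prove it under a necessary and sufficient condition, which holds whenever the errors have a finite fourth moment. The other parts are proved under the original hypotheses.

*Keywords and Phrases:* consistency, linear smoothers, nonparametric regression, orthogonal projection, Stein estimates.

*AMS Subject Classification:* Primary 62G08; Secondary 62C20, 62J07.

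## 1. Introduction

Suppose that $y=\theta+\varepsilon$ is observed in $R^n$ and that $\theta$ is to be estimated under squared error loss. When $\varepsilon$ is standard normal and $n\ge3$, the estimate of James and Stein (1961) improves on $y$ by moving it along the line that joins $y$ to the origin. The move can be understood as an attempt to reach the point of that line nearest to $\theta$. This geometric view goes back to Stein (1956, 1962); see also Brandwein and Strawderman (1990), Beran (2010) and Brown and Zhao (2012).

In nonparametric regression we have

$$y_i=\theta_i+\varepsilon_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with $f$ in a nonempty class $\mathfrak F$. Here a linear smoother $My$ is a more natural target than the origin. Li and Hwang (1984) shrank toward a consistent symmetric smoother by means of an estimate of Stein (1981). Their Theorem 1 asserts that the result dominates $y$ for large $n$ under normal errors, and that it is consistent. Under further conditions, it also keeps the rate of $My$ and has asymptotically the same loss. Li (1985) went on to connect these estimates, and a simplified version of them, with generalized cross-validation. We know of no other proof of the whole theorem.

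The original proof shows that a certain shrinkage factor tends to 1, and it estimates the error in this limit three times with increasing precision. We use the geometric view instead. The Stein estimate and $My$ lie on one line through $y$, so the Pythagorean theorem compares their losses exactly. Consistency and the rate then follow together from the Cauchy–Schwarz inequality, and the equivalence of the losses follows from one variance bound. The projection idea is classical. Our contribution is its use on this random line.

One correction is needed. In the technical report (Li and Hwang 1982), whose wording and numbering we follow, the assertion about rates assumes only a finite variance. In that form it is false, so we determine exactly when its conclusion holds. We have not compared the wording of the journal version.

Section 2 contains the theorem and its proof. Section 3 gives counterexamples to the uncorrected assertion, and Section 4 contains some remarks. Two classical lemmas are proved in the Appendix.

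## 2. Main results

Throughout, the $\varepsilon_i$ are i.i.d. with mean 0 and variance 1, and their law does not depend on $n$. Write

$$m=E\varepsilon_1^4\le\infty,\qquad \delta=n^{-1}\|\varepsilon\|^2-1 .$$

By the law of large numbers, $\delta\to0$ in probability. The subscript $n$ is usually omitted, and $\lambda(\cdot)$ denotes the largest eigenvalue.

Let $M=M_n$ be a nonrandom symmetric $n\times n$ matrix and put $A=I-M$. The estimate of Stein (1981) is

$$\hat\theta=y-\frac{Ay}{y'By},\qquad B=D^{-1}A^2,\qquad D=(\operatorname{tr}A)I-2A. \tag{2.1}$$

We set $\hat\theta=y$ if $Ay=0$ or if $D$ is not positive definite. The error of the linear smoother is $e=My-\theta=M\varepsilon-A\theta$, and we assume that for every $f\in\mathfrak F$

$$R=E\|e\|^2=\|A\theta\|^2+\operatorname{tr}M^2=o(n). \tag{2.2}$$

Two standard tools will be used. The first is needed only for part (i) below, and the second only for part (iv).

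**Lemma 1** (Stein 1981). *If $\varepsilon$ is normal, $D$ is positive definite and $\operatorname{rank}A\ge3$, then $E\|\hat\theta-\theta\|^2<n$ for every $\theta\in R^n$.*

**Lemma 2.** *Let $m<\infty$, and let $w=C\varepsilon+b$ for a nonrandom square matrix $C$ and vector $b$. Then $E\,\varepsilon'w=\operatorname{tr}C$ and $\operatorname{Var}(\varepsilon'w)\le2(m+1)E\|w\|^2$.*

**Theorem 1.** *Assume (2.2), and fix any $f\in\mathfrak F$.*

*(i) If the errors are normal, there is an $N$, not depending on $f$, such that $\hat\theta$ dominates $y$ for all $n\ge N$.*

*(ii) $n^{-1}\|\hat\theta-\theta\|^2\to0$ in probability.*

*(iii) Suppose that $\liminf R>0$, and let $\gamma_n>0$ satisfy $\gamma_nn^{-1}R\to0$. If $m<\infty$, then*

$$\gamma_nn^{-1}\|\hat\theta-\theta\|^2\to0\quad\text{in probability.} \tag{2.3}$$

*Whether or not $m$ is finite, (2.3) holds if and only if $\gamma_n\delta^2\to0$ in probability.*

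*(iv) Suppose that $m<\infty$, $\operatorname{tr}M^2\to\infty$ and $(\operatorname{tr}M)^2/(n\operatorname{tr}M^2)\to0$. Then*

$$\|\hat\theta-\theta\|^2=\|My-\theta\|^2+o_p(R). \tag{2.4}$$

*If also $\lambda(M^2)/\operatorname{tr}M^2\to0$, then*

$$\|\hat\theta-\theta\|^2=(1+o_p(1))\|My-\theta\|^2. \tag{2.5}$$

**Proof.** (i) Put $\tau=\operatorname{tr}M^2\le R$. The eigenvalues of $M$ are at most $\sqrt\tau$ in absolute value, and $|\operatorname{tr}M|\le\sqrt{n\tau}=o(n)$. Hence the eigenvalues of $D$ lie within $2+2\sqrt\tau$ of $\operatorname{tr}A=n-o(n)$. At most $\tau$ eigenvalues of $M$ equal 1, so $\operatorname{rank}A\ge n-\tau$. Thus, from some $N$ on, $D$ is positive definite and $\operatorname{rank}A\ge3$. This holds for any error law, and for normal errors Lemma 1 applies.

*The identity.* Let $a=\|Ay\|$. Since $Ay=\varepsilon-e$ and $\|e\|=O_p(\sqrt R)=o_p(\sqrt n)$, we have $a/\sqrt n\to1$ in probability. We may therefore assume $a>0$ and $n\ge N$.

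Put $u=Ay/a$ and $r=1/(u'D^{-1}u)$. Then $y'By=a^2/r$, because $A$ and $D$ commute. Also $r$ lies between the extreme eigenvalues of $D$, so $|r-\operatorname{tr}A|\le2+2\sqrt R$. The errors of the two estimates are

$$\hat\theta-\theta=\varepsilon-(r/a)u,\qquad e=\varepsilon-au .$$

They have the same component orthogonal to the unit vector $u$. Denote their coordinates along $u$ by $Z$ and $V$ respectively. The Pythagorean theorem gives

$$\boxed{\ \|\hat\theta-\theta\|^2=\|e\|^2-V^2+Z^2.\ } \tag{2.6}$$

Taking inner products with $au=\varepsilon-e$, and using $\operatorname{tr}M+\operatorname{tr}A=n$, we find

$$aZ=n\delta-(\varepsilon'e-\operatorname{tr}M)+(\operatorname{tr}A-r),\qquad aV=\varepsilon'e-\|e\|^2. \tag{2.7}$$

(ii) By the Cauchy–Schwarz inequality, both $\varepsilon'e$ and $\operatorname{tr}M$ are $O_p(\sqrt{nR})$. So (2.7) gives $Z=n\delta/a+O_p(\sqrt{1+R})$. Since $|Z|\le\|\hat\theta-\theta\|\le|Z|+\|e\|$ by (2.6),

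$$n^{-1/2}\|\hat\theta-\theta\|=(1+o_p(1))\,|\delta|+O_p\Big(\sqrt{(1+R)/n}\Big). \tag{2.8}$$

Both terms tend to 0 in probability.

(iii) The hypotheses give $\gamma_n(1+R)/n\to0$. Multiplying (2.8) by $\sqrt{\gamma_n}$ proves the stated equivalence. If $m<\infty$, then $E\gamma_n\delta^2=(m-1)\gamma_n/n\to0$, so (2.3) holds.

(iv) Lemma 2 with $w=e$ gives $\varepsilon'e=\operatorname{tr}M+O_p(\sqrt R)$. Also $n\delta=O_p(\sqrt n)$. Hence (2.7) becomes

$$aZ=O_p(\sqrt n),\qquad aV=\operatorname{tr}M+O_p(\sqrt R+R)=o_p(\sqrt{nR}),$$

where the last step uses $(\operatorname{tr}M)^2=o(n\tau)$ and $\tau\le R=o(n)$. Thus $Z^2=O_p(1)$ and $V^2=o_p(R)$. Since $R\ge\tau\to\infty$, (2.6) gives (2.4).

For (2.5), write $\|e\|^2=\|A\theta\|^2+\varepsilon'w$ with $w=M(M\varepsilon-2A\theta)$. Here $E\|w\|^2\le4\lambda(M^2)R=o(R^2)$. By Lemma 2 and Chebyshev's inequality, $\|e\|^2/R\to1$ in probability, which turns (2.4) into (2.5). □

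Formulas (2.4) and (2.5) give (2.9) and (2.9′) of Li and Hwang.

For an asymmetric smoother, those authors proposed a slightly different estimate. The same proof covers it, as is checked in the Appendix.

**Proposition 1.** *Let $M$ be any nonrandom $n\times n$ matrix, and put $A=I-M$ and $r=\operatorname{tr}A-\lambda(A+A')$. Define $\hat\theta=y-rAy/\|Ay\|^2$, with $\hat\theta=y$ if $Ay=0$. Then Theorem 1 holds with $M'M$ in place of $M^2$, both there and in (2.2).*

## 3. Examples

Part (iii) of the technical report asserts (2.3) with no condition on $m$ or $\delta$. The passage from their (2.16) to their (2.17) tacitly uses $\delta=O_p(n^{-1/2})$. The examples below show that the gap cannot be filled. They are not needed for the proof of Theorem 1.

**Example 1.** *Block averages.* Let $\mathfrak F$ consist of the continuously differentiable functions on $[0,1]$, and let $x_i=i/n$. Split the indices into $k=\lceil n^{1/3}\rceil$ consecutive blocks whose sizes differ by at most one, and let $M$ average within each block. Then $M$ is an orthogonal projection of rank $k$ and $\|A\theta\|^2=O(n/k^2)$. So $R$ has exact order $n^{1/3}$. If $m<\infty$, all the conditions of (iv) hold and the two losses are asymptotically equal.

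Now let the errors have Student's law with $5/2$ degrees of freedom, scaled to unit variance. We use the stable limit theorem (Feller 1971, Section XVII.5): if $X_i\ge0$ are i.i.d. and $P(X_1>x)\sim cx^{-\alpha}$ with $c>0$ and $1<\alpha<2$, then $n^{-1/\alpha}\sum_{i\le n}(X_i-EX_i)$ has a nondegenerate limit law.

With $X_i=\varepsilon_i^2$ and $\alpha=5/4$, this shows that $n^{1/5}\delta$ has a nondegenerate limit law. Hence $\gamma_n=n^{2/5}$ satisfies $\gamma_nn^{-1}R\to0$, while (2.3) fails by Theorem 1(iii). Indeed, by (2.8) the average loss of $\hat\theta$ has order $n^{-2/5}$, whereas that of $My$ is $O_p(n^{-2/3})$.

**Example 2.** *The sample mean.* Let $\mathfrak F$ consist of the constants and let $M$ average all the observations, so that $R=1$. We show that for every error law with $m=\infty$, (2.3) fails for some $\gamma_n=o(n)$.

First, $\sqrt n\,\delta$ is not tight. This is the classical converse of the central limit theorem, and we recall the argument. Let $\varphi$ be the characteristic function of $\varepsilon_1^2$, and put $\xi=\varepsilon_1^2-\varepsilon_2^2$. Tightness would give a $t>0$ with $|\varphi(t/\sqrt n)|^n\ge1/2$ for all $n$. Then

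$$nE\{1-\cos(t\xi/\sqrt n)\}=n\{1-|\varphi(t/\sqrt n)|^2\}\le-2n\log|\varphi(t/\sqrt n)|\le\log4 .$$

Fatou's lemma would give $E\xi^2<\infty$, and so $m<\infty$ by independence.

Consequently there are $\eta>0$ and $n_1<n_2<\cdots$ such that $P(n\delta^2>j^2)\ge\eta$ at $n=n_j$. Take $\gamma_n=n/j^2$ at $n=n_j$, and $\gamma_n=1$ otherwise. Then $\gamma_n=o(n)$, but $\gamma_n\delta^2$ does not tend to 0 in probability. So (2.3) fails.

Thus the conclusion of (iii) holds for all the smoothers and sequences $\gamma_n$ allowed there exactly when $m<\infty$.

## 4. Remarks

**Remark 1.** The identity gives more than the theorem requires. The term $\|e\|^2-V^2$ in (2.6) is the squared distance from $\theta$ to the line through $y$ and $My$. Assuming only (2.2) and $m<\infty$, Lemma 2 and (2.7) give $Z=\sqrt n\,\delta+o_p(1)$, which tends in law to $N(0,m-1)$. Therefore

$$\|\hat\theta-\theta\|^2=\min_t\|(1-t)y+tMy-\theta\|^2+O_p(1)\le\|My-\theta\|^2+O_p(1).$$

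So the condition on $(\operatorname{tr}M)^2$ in (iv) serves only to keep $\hat\theta$ from being appreciably better than $My$.

**Remark 2.** Two steps of our proof are shared with Li and Hwang: bounding the trace and eigenvalues of $M$ by means of $\operatorname{tr}M^2$, and deducing (2.5) from the concentration of $\|e\|^2$. The rest of their asymptotic argument is replaced by (2.6) and (2.7). This removes their three-term bound for the loss (2.12), the matrix inequalities for $B$ leading to their (2.14), and the separate lists of estimates (2.13)–(2.16), (2.17)–(2.20) and (2.21)–(2.25) for the three asymptotic parts.

## Appendix

**Proof of Lemma 1.** The argument is Stein's. Off the null space of $A$, put $q=y'By$ and $g(y)=Ay/q$. Since $DB=A^2$,

$$\operatorname{div}g=\frac{\operatorname{tr}A}{q}-\frac{2y'ABy}{q^2}=\frac{y'DBy}{q^2}=\|g\|^2 .$$

We have $q\ge\|Ay\|^2/\lambda(D)$ and $By=D^{-1}A(Ay)$. So $\|g\|^2$ and the first partial derivatives of $g$ are bounded by a constant times $\|Ay\|^{-2}$. This has finite expectation, because $Ay$ has a bounded density on a space of dimension at least 3.

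The null space of $A$ has codimension at least 3, so almost every line parallel to a coordinate axis misses it. On such lines we use normal integration by parts: $E\,Xh(X)=E\,h'(X)$ when $X$ is standard normal, $h$ is continuously differentiable and $E|h'(X)|<\infty$. With Fubini's theorem this gives $E\,\varepsilon'g=E\operatorname{div}g$. Therefore

$$E\|\hat\theta-\theta\|^2=n-2E\operatorname{div}g+E\|g\|^2=n-E\|g\|^2<n. \qquad\square$$

**Proof of Lemma 2.** The summands in

$$\varepsilon'C\varepsilon-\operatorname{tr}C=\sum_ic_{ii}(\varepsilon_i^2-1)+\sum_{i<j}(c_{ij}+c_{ji})\varepsilon_i\varepsilon_j$$

have mean 0 and are uncorrelated. Hence

$$\operatorname{Var}(\varepsilon'C\varepsilon)\le(m-1)\sum_ic_{ii}^2+2\sum_{i\ne j}c_{ij}^2\le(m+1)\operatorname{tr}C'C .$$

Also $\varepsilon'b$ has mean 0 and variance $\|b\|^2$. The lemma follows from $\operatorname{Var}(X+Y)\le2\operatorname{Var}X+2\operatorname{Var}Y$ and $E\|w\|^2=\operatorname{tr}C'C+\|b\|^2$. □

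**Proof of Proposition 1.** Put $\tau=\operatorname{tr}M'M$. The operator norm of $M$ is at most $\sqrt\tau$, so again $|r-\operatorname{tr}A|\le2+2\sqrt\tau$. Also $|\operatorname{tr}M|\le\sqrt{n\tau}$, and $\hat\theta-\theta=\varepsilon-(r/a)u$ by definition. The proofs of (ii)–(iv) therefore apply unchanged, with $w=M'(M\varepsilon-2A\theta)$ in the last step.

For (i), $M$ is the identity on the null space of $A$, so $\operatorname{rank}A\ge n-\tau$. Thus $r>0$ and $\operatorname{rank}A\ge3$ for large $n$. The function $g=rAy/\|Ay\|^2$ satisfies

$$\operatorname{div}g=r(\operatorname{tr}A-2u'Au)/a^2\ge r^2/a^2=\|g\|^2 .$$

Both $\|g\|^2$ and the first partial derivatives of $g$ are bounded by a constant times $\|Ay\|^{-2}$. As in Lemma 1, the risk is at most $n-E\|g\|^2<n$. □
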